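# A Short Proof of the Tightness Bound for the Semidefinite Nullspace Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact recovery of $k$-sparse vectors by $\ell_1$ minimization is governed by a constant $\alpha_k$ attached to the nullspace of the coding matrix. A theorem of d'Aspremont and El Ghaoui bounds this constant from both sides using the solution of a semidefinite program. Its proof combines Gaussian concentration, a bound on Gaussian maxima, Wick's formula and Cantelli's inequality. We prove the theorem by taking a single expectation in the inequality that defines $\alpha_k$. The argument also strengthens the lower bound, removing its additive error and all of its logarithmic factors.

## 1 Introduction

Compressed sensing seeks conditions under which a sparse vector can be recovered from a few linear measurements by convex optimization. For a matrix $A\in\mathbf{R}^{m\times n}$ with $n>m$ and measurements $v=Ax_0$, the standard decoder solves

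$$
\begin{array}{ll}
\text{minimize} & \|x\|_1\\
\text{subject to} & Ax=v,
\end{array}
\tag{1}
$$

over $x\in\mathbf{R}^n$. Work by Donoho and Huo (2001) and Cohen et al. (2009), among others, shows that (1) returns every $x_0$ with at most $k$ nonzero coefficients as soon as $\alpha_k<1/2$. Here $\alpha_k$ is the largest fraction of the $\ell_1$ norm of a nullspace vector that $k$ coefficients can carry.

Computing $\alpha_k$ is a combinatorial problem. Juditsky and Nemirovski (2011) bound it from above by linear programming, and d'Aspremont and El Ghaoui (2011) by the value $SDP_k$ of a semidefinite program. The main theorem of the latter paper (its Theorem 4) also bounds $\alpha_k$ from below in terms of the solution of that program. The proof given there, which is the only one we know of, draws a correlated Gaussian pair $(x,y)$. Three concentration estimates control $\|x\|_1$, $\|y\|_1$ and $\|y\|_\infty$. Wick's formula and Cantelli's inequality control $y^Tx$, and a union bound combines the four events.

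In this paper, we show that none of these estimates is needed. The inequality defining $\alpha_k$ holds for *every* nullspace vector, so it can be averaged directly, with no exceptional event to exclude. It is also insensitive to the signs of $y$, so $y$ can be replaced by the fixed vector of its standard deviations. Both sides are then linear in the magnitudes $|x_i|$, and their means are explicit.

The averaging device is classical. It underlies the theorem of Marcinkiewicz and Zygmund (1939) on $\ell_2$-valued extensions of $L_p$ inequalities. In sparse recovery, the closest results are those of Foucart and Gribonval (2010) and Lai and Liu (2011), who show that the real nullspace property is equivalent to its complex and vector-valued versions respectively. The second inequality in Lemma 1 below is a weighted form of this principle, and we prove it in full. Gaussian nullspace vectors and the mean of their $\ell_1$ norm also appear in d'Aspremont and El Karoui (2013), together with concentration bounds. Our contribution is to observe that the tightness theorem, in a stronger form, reduces to this one averaging step.

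Sections 2 and 3 define $\alpha_k$ and its relaxation. Section 4.1 proves the theorem. Sections 4.2 and 4.3, which the proof does not use, discuss rounding and sharpness.

**Notation.** Matrix norms are entrywise: $\|X\|_1=\sum_{ij}|X_{ij}|$ and $\|X\|_\infty=\max_{ij}|X_{ij}|$. The set of symmetric $n\times n$ matrices is $\mathbf{S}_n$, and logarithms are natural. For $k>0$ and $y\in\mathbf{R}^n$, we use the norm

$$
\|y\|_{[k]}=\max\{\|y\|_\infty,\ \|y\|_1/k\}.
$$

## 2 Sparse recovery & the nullspace constant

For $A\in\mathbf{R}^{m\times n}$ with $n>m$ and $k>0$, the nullspace constant is

$$
\alpha_k=\max_{\{Ax=0,\ \|x\|_1\le 1\}}\ \ \max_{\{\|y\|_\infty\le 1,\ \|y\|_1\le k\}} y^Tx.
\tag{2}
$$

It is positive, since the nullspace of $A$ is nontrivial. In d'Aspremont and El Ghaoui (2011), two of these constraints are written $\|x\|_1=1$ and $\|y\|_\infty=1$. That form is feasible only when $k\ge1$. It then has the same value as (2), by homogeneity in $x$ and because an optimal $y$ can be chosen equal to $\pm1$ on a largest coefficient of $x$.

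By homogeneity, (2) gives $y^Tx\le\alpha_k\|x\|_1\|y\|_{[k]}$ for all $y$ whenever $Ax=0$. Matching the signs of $y$ to those of $x$ leaves $\|y\|_{[k]}$ unchanged, hence

$$
\sum_{i=1}^n |y_i|\,|x_i|\ \le\ \alpha_k\,\|y\|_{[k]}\sum_{i=1}^n|x_i|
\qquad\text{for all } x,y\in\mathbf{R}^n\text{ with }Ax=0.
\tag{3}
$$

## 3 Semidefinite Relaxation

Following d'Aspremont and El Ghaoui (2011), we let $SDP_k$ be the optimal value of

$$
\begin{array}{ll}
\text{maximize} & \mathbf{Tr}(Z)\\
\text{subject to} & AXA^T=0,\quad \|X\|_1\le 1,\\
& \|Y\|_\infty\le 1,\quad \|Y\|_1\le k^2,\quad \|Z\|_1\le k,\\[2pt]
& \Gamma=\begin{pmatrix}X&Z^T\\ Z&Y\end{pmatrix}\succeq 0,
\end{array}
\tag{4}
$$

over $X,Y\in\mathbf{S}_n$ and $Z\in\mathbf{R}^{n\times n}$. The feasible set is compact and nonempty, so the maximum is attained. If $(x,y)$ is feasible in (2), then $(X,Y,Z)=(xx^T,yy^T,yx^T)$ is feasible in (4) with $\mathbf{Tr}(Z)=y^Tx$. Therefore

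$$
0<\alpha_k\le SDP_k.
\tag{5}
$$

## 4 Tightness & Randomization

Given a block matrix $\Gamma\succeq0$ as in (4), we define vectors $a,b\in\mathbf{R}^n$ and a scalar $\nu$ by

$$
a_i=(X_{ii})^{1/2},\qquad b_i=(Y_{ii})^{1/2},\qquad \nu=\|a\|_1\,\|b\|_{[k]}.
\tag{6}
$$

### 4.1 Averaging

The vector $a$ need not belong to the nullspace of $A$. The next lemma shows that it nevertheless obeys the nullspace inequality.

**Lemma 1.** *If $\Gamma\succeq0$ and $AXA^T=0$, then*

$$
\mathbf{Tr}(Z)\ \le\ a^Tb\ \le\ \alpha_k\,\nu .
$$

**Proof.** The $2\times2$ principal minors of $\Gamma$ are nonnegative, so $Z_{ii}\le a_ib_i$. Summing over $i$ gives the first inequality.

Now let $x\sim\mathcal N(0,X)$. Since $Ax$ has covariance $AXA^T=0$, we have $Ax=0$ almost surely. Taking expectations in (3) with $y=b$ yields

$$
\sum_{i=1}^n b_i\,\mathbf{E}|x_i|\ \le\ \alpha_k\,\|b\|_{[k]}\sum_{i=1}^n\mathbf{E}|x_i| .
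$$

Substituting $\mathbf{E}|x_i|=\sqrt{2/\pi}\,a_i$ and cancelling $\sqrt{2/\pi}$ gives the second inequality. ∎

We now apply the lemma at an optimal point. Inequality (8) below is Theorem 4 of d'Aspremont and El Ghaoui (2011), and (7) is its stronger form.

**Theorem 2.** *Let $A\in\mathbf{R}^{m\times n}$ with $n>m$, let $k>0$, and let $(X,Y,Z)$ be any optimal solution of (4). Then $\nu>0$ and*

$$
\frac{SDP_k}{\nu}\ \le\ \alpha_k\ \le\ SDP_k .
\tag{7}
$$

*In particular, for every $\epsilon>0$,*

$$
\frac{SDP_k-\epsilon}{g(X,\delta)\,h(Y,n,k,\delta)}\ \le\ \alpha_k\ \le\ SDP_k,
\tag{8}
$$

*where $\delta=3+3\left(\|Z\|_F^2+\mathbf{Tr}(XY)\right)/\epsilon^2$,*

$$
g(X,\delta)=\left(\sqrt{2/\pi}+\sqrt{2\log\delta}\right)\sum_{i=1}^n (X_{ii})^{1/2},
$$

*and*

$$
h(Y,n,k,\delta)=\max\left\{\left(\sqrt{2\log 2n}+\sqrt{2\log\delta}\right)\max_{i}(Y_{ii})^{1/2},\ \ \frac{\sqrt{2/\pi}+\sqrt{2\log\delta}}{k}\sum_{i=1}^n (Y_{ii})^{1/2}\right\}.
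$$

**Proof.** By (5) and Lemma 1, $0<\alpha_k\le SDP_k=\mathbf{Tr}(Z)\le\alpha_k\nu$. This proves $\nu>0$ and (7).

For (8), it remains to compare constants. Since $X,Y\succeq0$, we have $\mathbf{Tr}(XY)\ge0$ and $\delta\ge3$, so

$$
c:=\sqrt{2/\pi}+\sqrt{2\log\delta}\ >\ 0.79+1.48\ >\ \sqrt5 .
$$

We have $g=c\|a\|_1$, and $h\ge c\|b\|_{[k]}$ because $2\log 2n>2/\pi$. Thus $gh\ge5\nu$, and

$$
\frac{SDP_k-\epsilon}{gh}\ \le\ \frac{SDP_k}{5\nu}\ \le\ \alpha_k,
\tag{9}
$$

which proves (8). ∎

### 4.2 Randomization

The original proof also describes a sampling procedure for finding a feasible point of (2) that reaches the lower bound in (8). Our argument yields one too, with a constant probability of success. The proof is the second moment argument of Paley and Zygmund (1932).

**Proposition 3.** *Let $(X,Y,Z)$ solve (4), draw $x\sim\mathcal N(0,X)$, and set*

$$
\hat x=\frac{x}{\|x\|_1},\qquad \hat y_i=\frac{b_i\,\mathrm{sign}(x_i)}{\|b\|_{[k]}},\quad i=1,\dots,n.
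$$

*Then $(\hat x,\hat y)$ is almost surely feasible in (2), and for every $\theta\in[0,1)$,*

$$
\mathbf{P}\left(\hat y^T\hat x>\theta\,\frac{SDP_k}{\nu}\right)\ \ge\ \frac{2}{\pi}(1-\theta)^2 .
$$

**Proof.** Lemma 1 and (5) give $a^Tb\ge SDP_k>0$, so $X\ne0$ and $b\neq0$. Almost surely $x\ne0$ and $Ax=0$, and the pair is then well defined and feasible. Let

$$
S=\frac{\sum_{i} b_i|x_i|}{a^Tb},\qquad T=\frac{\|x\|_1}{\|a\|_1},
\qquad\text{so that}\qquad
\hat y^T\hat x=\frac ST\cdot\frac{a^Tb}{\nu}\ \ge\ \frac ST\cdot\frac{SDP_k}{\nu}.
$$

Both $S$ and $T$ have mean $\sqrt{2/\pi}$, and $\mathbf{E}[S^2]\le1$ because $\mathbf{E}|x_ix_j|\le a_ia_j$. The Cauchy–Schwarz inequality then gives

$$
(1-\theta)\sqrt{2/\pi}=\mathbf{E}[S-\theta T]\ \le\ \mathbf{E}\big[S\,\mathbf 1_{\{S>\theta T\}}\big]\ \le\ \mathbf{P}(S>\theta T)^{1/2}.
$$

Squaring completes the proof. ∎

Taking $\theta=1/5$ and using (9), a single sample exceeds the lower bound in (8) with probability at least $32/(25\pi)>2/5$, whatever the values of $n$, $k$ and $\epsilon$.

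### 4.3 Performance

The constant in Lemma 1 is optimal for every $A$ and $k$. Indeed, the rank one matrix built from a maximizer $(x,y)$ of (2) has $\mathbf{Tr}(Z)=\alpha_k$ and $\nu=\|x\|_1\|y\|_{[k]}\le1$, which forces equality throughout the lemma.

The bound (7) also detects exactness. If an optimal $\Gamma$ has rank one, then

$$
\|a\|_1^2=\|X\|_1\le1,\qquad \|b\|_\infty^2=\|Y\|_\infty\le1,\qquad \|b\|_1^2=\|Y\|_1\le k^2 .
$$

Hence $\nu\le1$, and the two bounds in (7) coincide. By contrast, (9) and (7) show that the lower bound in (8) never exceeds $\alpha_k/5$.

## 5 Conclusion & Further Remarks

The tightness theorem of d'Aspremont and El Ghaoui rests on two facts: a positive semidefinite matrix has nonnegative $2\times2$ principal minors, and the mean magnitude of a centered Gaussian variable is proportional to its standard deviation. Lemma 1 uses none of the norm constraints in (4). It therefore applies unchanged to suboptimal points, and to tighter relaxations such as the columnwise one in d'Aspremont and El Ghaoui (2011, eq. (13)).

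Like the original factor $gh$, the factor $\nu$ depends on the computed solution. The relaxation itself is unchanged, so the square root limit on certifiable cardinalities shown in that paper still applies.
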